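\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\LL}{\text{Ucomp}}
\newcommand{\LLE}{\text{UcompE}}
\newcommand{\LLD}{\text{UcompD}}
\newcommand{\LLED}{\text{UcompED}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}{m^\star}
\newcommand{\St}{\mathsf{S}}

\begin{document}

\title{Almost Lossless Universal Compression of Memoryless Sources with Encoder Side Information from a Correlated Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beirami and Fekri showed that, in strictly lossless universal compression, a string from a correlated source saves a logarithmic number of bits when both ends hold it, and nothing when only the encoder does. We determine how far these conclusions extend to codes that make errors. We consider memoryless sources on a fixed alphabet and require error probability at most $\epsilon\le 1/2$ for every source being compressed. Lengths are averaged over a compact set of nonuniform sources with full support. For encoder-only and for two-sided side information, we find the optimal length up to an additive constant that is uniform in $\epsilon$, the string length $n$, the side information length $m$, and the degree of correlation $t$. With $1/N=1/n+1/m+2/t$ and $N\to\infty$, both conclusions survive up to a constant if and only if $\epsilon=O(1/\sqrt{N\log N})$. For fixed $\epsilon>0$, a string that the decoder never sees saves $\Theta(\sqrt N)$ bits, whereas the same string at the decoder alone saves $O(\log n)$ bits. We also find the model mismatch at which the square-root saving disappears.
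\end{abstract}

\section{Introduction}
\label{sec:intro}

Packets that cross a network often resemble packets that crossed it earlier~\cite{Spring}. A node that stores old traffic can therefore use it as side information for compressing new traffic. Beirami and Fekri~\cite{BF19} model this with two sources, each having $d$ unknown parameters, whose similarity is set by a hyperparameter $t$. A string of length $n$ from the first source is compressed, and a string of length $m$ from the second is given to the encoder, the decoder, both, or neither. For strictly lossless codes, their conclusions include the following.
\begin{enumerate}
\item Side information at the encoder alone saves nothing.
\item Side information at both ends saves $\frac d2\log N+O(1)$ bits, where
\begin{equation}
\frac1N\triangleq\frac1n+\frac1{\ms},\qquad \frac1{\ms}\triangleq\frac1m+\frac2t .
\label{eq:N}
\end{equation}
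\end{enumerate}
They also show that, without side information, an error probability $\epsilon=O(1/n)$ changes the redundancy by a bounded amount. On this basis they set almost lossless codes aside. Errors have been studied as a way of making decoder side information useful~\cite{BF12}. Their effect on encoder side information is not examined in either work.

In this paper, we require the error probability to be at most $\epsilon$ for every source being compressed. For memoryless sources on a fixed alphabet, we show that both savings above acquire the additional term
\[
\sqrt{\frac{NV(\theta)}{2\pi}}\;e^{-Q^{-1}(\epsilon)^2/2},
\]
where $V(\theta)$ is the varentropy and $Q$ is the Gaussian tail function. The encoder obtains all of this term on its own. Our results hold for $\epsilon\le1/2$, with lengths measured on a compact set of nonuniform sources with full support. The paper proceeds as follows.
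\begin{itemize}
\item In Section~\ref{sec:motivation}, we review earlier work and explain why the encoder can profit from a string that the decoder lacks.
\item In Section~\ref{sec:setup}, we define the model and the error criterion.
\item In Section~\ref{sec:correlation}, we show that the score function of the side information is, up to a bounded error, linear in its type with slope $\ms$.
\item In Section~\ref{sec:redundancy}, we prove lower bounds for all four strategies. For three of them we construct codes that meet the bounds, on average over the sources, up to a constant independent of $n$, $m$, $t$ and $\epsilon$. For decoder-only side information a logarithmic gap remains.
\item In Section~\ref{sec:gain}, we deduce that conclusions 1) and 2) extend to $\epsilon=O(1/\sqrt{N\log N})$ and no further. We also show that, for fixed $\epsilon>0$, bounded redundancy requires $\ms$ of order $n^{3/2}$ rather than $n$.
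\item In Section~\ref{sec:mismatch}, we find how the new term decreases when the code must tolerate an inaccurate model.
\item Section~\ref{sec:conclusion} concludes the paper.
\end{itemize}

\section{Motivation}
\label{sec:motivation}

Variable-length compression with errors was studied by Han~\cite{Han} and by Koga and Yamamoto~\cite{KY}. For a known memoryless source with entropy $H$ and varentropy $V$, Kostina, Polyanskiy and Verd\'u~\cite{KPV} proved that the optimal expected length is
\begin{equation}
(1-\epsilon)nH-\sqrt{nV}\,\psi(\epsilon)+O(\log n),\qquad \psi(\epsilon)\triangleq\varphi(Q^{-1}(\epsilon)),
\label{eq:KPV}
\end{equation}
where $\varphi$ is the standard Gaussian density and $\psi(0)=0$. Sakai, Yavas and Tan~\cite{SYT} found the next term. Side information was added by Kuzuoka and Watanabe~\cite{KW} and by Sakai and Tan~\cite{ST}. In both of these works the joint distribution is known and the decoder holds the side information.

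The square-root term in~\eqref{eq:KPV} is earned by discarding the strings that are least likely under the source. A universal encoder cannot recognize these strings, since each of them is typical of another source for which the error guarantee must also hold. Side information gives the encoder a reference. It can discard a string whose empirical entropy is unusually high compared with that of the stored string, and the decoder need not know why the string was discarded.

A heuristic calculation predicts the saving. The two empirical entropies have variances close to $V/n$ and $V/\ms$. Their difference explains a fraction $\ms/(n+\ms)=N/n$ of the variance of the first, so $\sqrt{nV}$ in~\eqref{eq:KPV} should become $\sqrt{NV}$.

Making this precise up to a constant raises two difficulties. First, an unused error probability of $1/n$ already costs a constant number of bits. The encoder thus needs a test whose size is $\epsilon-O(1/n)$ for all sources at once, which is far more accurate than a Gaussian approximation. In statistical language, it needs a nearly similar test~\cite{LR}. Second, for finite $t$ the side information is not an i.i.d.\ sample from the source, so the usual conditioning on the pooled type does not give such a test.

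\section{Problem Setup}
\label{sec:setup}

Let $\mc X=\{1,\dots,k\}$ with $k=d+1\ge2$, and let $\Theta$ be the set of distributions on $\mc X$. Write $\mu_\theta^n$ for the product distribution and $\hat x$ for the type of $x^n$. The string $X^n$ to be compressed is drawn from $\mu^n_\theta$ with $\theta$ unknown.

We use the correlation model of~\cite{BF19}. A hidden string $Z^t$ is drawn from $\mu_\theta^t$, independently of $X^n$. A second parameter $\theta^{(2)}$ is drawn from the posterior of Jeffreys' prior given $Z^t$, which is the Dirichlet distribution with parameters $t\hat Z_a+\frac12$, $a\in\mc X$. The side information $Y^m$ is drawn from $\mu^m_{\theta^{(2)}}$. The value $t=\infty$ means that $\theta^{(2)}=\theta$. We take $n,m,t\ge1$, write $P_\theta$ and $E_\theta$ for this experiment, and write $W_\theta$ for the law of $Y^m$. Note that $\min\{m,t\}\le3\ms$.

As in~\cite{BF19}, the string $Y^m$ is available to neither end in strategy \LL, to the encoder in \LLE, to the decoder in \LLD, and to both in \LLED. Encoders may be randomized. The codewords that can be emitted form a prefix-free set, which may depend on $Y^m$ in \LLED.

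\begin{definition}
A code is an $\epsilon$-code if its error probability under $P_\theta$ is at most $\epsilon$ for every $\theta\in\Theta$. Its expected codeword length under $P_\theta$ is denoted by $L(\theta)$.
\end{definition}

The error probability is thus averaged over the side information, including $\theta^{(2)}$, but not over $\theta$. This choice matters. If it were also averaged over a prior on $\theta$, a code could give up on some sources entirely, and $Y^m$ would be nothing more than private randomness for a \LLE{} encoder. Stronger guarantees are treated in Section~\ref{sec:mismatch}.

Logarithms are in base $2$. Let $H(\theta)$ and $V(\theta)$ be the mean and variance of $\log(1/\theta_{X_1})$, often written $H$ and $V$. Let $\Theta^\circ$ be the set of nonuniform distributions with full support, on which $H,V>0$.

\begin{assumption}
Throughout, $0\le\epsilon\le1/2$, and lengths are measured on a fixed compact set $K\subset\Theta^\circ$.
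\end{assumption}

Fix a compact neighborhood $K'\subset\Theta^\circ$ of $K$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, these and the constants in $O(\cdot)$ depend only on $k$ and $K$.

A \emph{unit direction} at $\theta$ is a vector $h\in\mathbb R^k$ with $\ip h\theta=0$ and $\sum_a\theta_ah_a^2=1$. It defines
\[
\theta_s\triangleq\big(\theta_a(1+sh_a)\big)_{a\in\mc X},\qquad S_h\triangleq n\ip h{\hat X}.
\]
There is $s_0>0$ such that $\theta_s\in K'$ whenever $\theta\in K$ and $|s|\le s_0$. The most important unit direction is $h_\theta(a)\triangleq(\log(1/\theta_a)-H)/\sqrt V$. Writing $S_\theta$ for $S_{h_\theta}$, we have
\[
\imath_\theta\triangleq-\log\mu^n_\theta(X^n)=nH+\sqrt V\,S_\theta .
\]

We use three elementary inequalities, valid for $\tau\ge0$:
\begin{equation}
\varphi(\tau)\le(1+\tau)Q(\tau),\qquad (1+\tau)^2Q(\tau)\le2,\qquad Q(\tau+1)\le Q(\tau)/2 .
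\label{eq:mills}
\end{equation}
Also, $\psi'=Q^{-1}$, and $\psi(\epsilon)$ is of order $\epsilon\sqrt{\log(1/\epsilon)}$ on $(0,1/2]$.

\section{Implications of the Correlation Model}
\label{sec:correlation}

We first write the side information as a weighted sample from $\theta$, as in the Bayesian bootstrap~\cite{Rubin}. Let $e_a$ be the point mass at the letter $a$.

\begin{lemma}
\label{lem:weights}
The string $Y^m$ can be generated from letters $Z_1,Z_2,\dots$, i.i.d.\ from $\theta$, and independent labels whose law does not depend on $\theta$. Given the labels, $Y^m$ is a function of at most $\min\{m,t\}$ of the letters, and
\[
\hat Y=w_0\nu+\sum_{j\ge1}w_je_{Z_j}.
\]
Here $\nu\in\Theta$ and the probability vector $(w_0,w_1,\dots)$ are determined by the labels, and at most $\min\{m,t\}$ of $w_1,w_2,\dots$ are nonzero. For every integer $r\ge1$,
\begin{equation}
E\,w_0^r\le C_r(\ms)^{-r},\quad E\sum_{j\ge1}w_j^r\le C_r(\ms)^{1-r},\quad E\Big|\sum_{j\ge1}w_j^2-\frac1{\ms}\Big|\le C(\ms)^{-3/2}.
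\label{eq:moments}
\end{equation}
In particular, $E_\theta\|\hat Y-\theta\|^2\le C/\ms$.
\end{lemma}
\begin{IEEEproof}
For $t=\infty$, take $w_1=\dots=w_m=1/m$. Let $t$ be finite. Draw a Dirichlet vector with $t$ ordinary coordinates of parameter $1$ and $k$ special coordinates of parameter $\frac12$, and draw labels $J_1,\dots,J_m$ independently from it. Set $Y_i=Z_j$ if $J_i$ is the $j$th ordinary label, and $Y_i=a$ if it is the $a$th special label. Merging coordinates of a Dirichlet vector adds their parameters, so $Y^m$ has the required law. Let $w_j$ be the frequency of the $j$th ordinary label and $w_0$ the total frequency of the special labels.

The $i$th factorial moment of each $mw_j$, $j\ge0$, is at most $C_i(m/t)^i$. Hence $Ew_j^r\le C_r\sum_{i=1}^rm^{i-r}t^{-i}$, which gives the first two bounds.

Let $I_{ii'}$ indicate that $J_i=J_{i'}$ is an ordinary label. Then
\[
m^2\sum_{j\ge1}w_j^2=m(1-w_0)+\sum_{i\ne i'}I_{ii'}.
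\]
With $A_r=\prod_{i=0}^{r-1}(t+k/2+i)$, the Dirichlet moments give
\[
EI_{12}=\frac{2t}{A_2},\qquad EI_{12}I_{13}=\frac{6t}{A_3},\qquad EI_{12}I_{34}=\frac{4t(t-1)+24t}{A_4}=(EI_{12})^2+O(t^{-3}).
\]
Therefore $\sum_{j\ge1}w_j^2$ has mean $1/\ms+O((\ms)^{-2})$ and variance $O((\ms)^{-3})$, which gives the third bound. The last claim follows by conditioning on the labels.
\end{IEEEproof}

Next, we consider the score of the side information, $\dot W_h(y^m)\triangleq\frac{d}{ds}\ln W_{\theta_s}(y^m)\big|_{s=0}$.

\begin{lemma}
\label{lem:score}
For every $\theta\in K$ and every unit direction $h$ at $\theta$,
\[
E_\theta\big|\dot W_h(Y^m)-\ms\ip h{\hat Y}\big|\le C .
\]
\end{lemma}
\begin{IEEEproof}
For $t=\infty$ the difference is zero. For finite $t$, the channel from $Z^t$ to $Y^m$ does not depend on $\theta$, so $\dot W_h=E_\theta[t\ip h{\hat Z}\mid Y^m]$. Let $z=t\hat Z$ and $y=m\hat Y$. Given $Y^m$, the law of $z$ is proportional to
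\[
\pi(z)=\prod_a\frac{\theta_a^{z_a}\,\Gamma(z_a+y_a+\frac12)}{z_a!\,\Gamma(z_a+\frac12)} .
\]
For letters $a\ne b$, put $F_{ab}=z_a(z_a-\frac12)(z_b+y_b+\frac12)/\theta_a$. The substitution $z'=z-e_a$ gives
\[
\sum_z\pi(z)F_{ab}=\sum_{z'}\pi(z')\,(z'_a+y_a+\tfrac12)(z'_b+y_b+\tfrac12),
\]
where $z'$ ranges over count vectors with sum $t-1$. The right side is symmetric in $a$ and $b$. Thus $E_\theta[F_{ab}-F_{ba}\mid Y^m]=0$.

Let $\lambda=t/(t+m)$, $u_a=\hat Z_a/\theta_a-1$, and $v_a=(\lambda\hat Z_a+(1-\lambda)\hat Y_a)/\theta_a-1$. The vectors $u$ and $v$ are bounded, so
\[
\frac{F_{ab}}{t^2(t+m)\theta_a\theta_b}=1+2u_a+v_b+O\big(\|u\|^2+\|v\|^2+1/t\big).
\]
The remainder has expectation $O(1/t)$, by Lemma~\ref{lem:weights} and the inequality $(1-\lambda)^2/\ms\le2/t$. Hence the variables $D_a=E_\theta[2u_a-v_a\mid Y^m]$ satisfy $E_\theta|D_a-D_b|\le C/t$. Since $\sum_a\theta_ah_a=0$, it follows that $E_\theta|\sum_a\theta_ah_aD_a|\le C/t$. Finally, $t(1-\lambda)/(2-\lambda)=\ms$, and so
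\[
\frac{t}{2-\lambda}\sum_a\theta_ah_aD_a=\dot W_h-\ms\ip h{\hat Y}.
\]
\end{IEEEproof}

An i.i.d.\ sample of length $\ms$ and type $\hat Y$ would have score exactly $\ms\ip h{\hat Y}$. Lemma~\ref{lem:score} is thus a finite-length sense in which $\ms$ is the effective length of the side information.

\section{Redundancy with Permissible Error}
\label{sec:redundancy}

To each strategy $\St$ we attach the following quantities.
\[
\begin{array}{c|cccc}
\St&\LL&\LLE&\LLED&\LLD\\\hline
N_\St&0&N&N&0\\
r_\St&\frac d2\log n&\frac d2\log n&\frac d2\log(1+n/\ms)&\text{not used}
\end{array}
\]
For the first three strategies, the optimal length will turn out to be
\begin{equation}
\Lambda_\St(\theta)\triangleq(1-\epsilon)\big(nH(\theta)+r_\St\big)-\sqrt{N_\St V(\theta)}\;\psi(\epsilon).
\label{eq:Lambda}
\end{equation}

\subsection{Discarding Rules}

A \emph{rule} is a function $f:\mc X^n\times\mc X^m\to[0,1]$, read as the probability that the string is lost. Its \emph{size} is $b_f(\theta)\triangleq E_\theta f$. For every $r\ge0$,
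\begin{equation}
E_\theta[(1-f)(\imath_\theta+r)]=(1-b_f(\theta))(nH+r)-\sqrt V\,E_\theta[fS_\theta].
\label{eq:basic}
\end{equation}
The next two lemmas determine how large the last expectation can be.

\begin{lemma}
\label{lem:rule-upper}
Let $b_f\le\epsilon$ on $K'$. For every $\theta\in K$ and every unit direction $h$ at $\theta$,
\[
E_\theta[fS_h]\le\sqrt N\,\psi(\epsilon)+C\sqrt{n(\epsilon-b_f(\theta))}+C .
\]
If $f$ does not depend on $y^m$, the first term may be deleted and any $\epsilon\le1$ is allowed.
\end{lemma}
\begin{IEEEproof}
For $j$ independent letters $\xi_i$ from $\theta_s$, the ratio $(\partial_s^2\mu^j_{\theta_s})/\mu^j_{\theta_s}$ equals $\sum_{i\ne i'}g(\xi_i)g(\xi_{i'})$, where $g=h/(1+sh)$ has mean zero. Its $L^2$ norm is at most $Cj$. Hence every $[0,1]$-valued function $F$ of these letters satisfies
\begin{equation}
\Big|E_{\theta_s}F-E_\theta F-sE_\theta\Big[F\sum_ih(\xi_i)\Big]\Big|\le Cjs^2,\qquad|s|\le s_0 .
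\label{eq:taylor}
\end{equation}
Let $M=n+\ms$ and $u=\epsilon-b_f(\theta)$. The derivative of $b_f(\theta_s)$ at $s=0$ is $b'=E_\theta[f(S_h+\dot W_h)]$. Applying~\eqref{eq:taylor} given the labels of Lemma~\ref{lem:weights}, and averaging, we obtain
\[
\epsilon\ge b_f(\theta_s)\ge b_f(\theta)+sb'-CMs^2.
\]
Take $s=s_0\sqrt{u/M}$, or let $s\downarrow0$ if $u=0$. This gives $b'\le C\sqrt{Mu}$, an instance of Glaeser's inequality~\cite{Glaeser}. If $f$ does not depend on $y^m$, the same argument applies with $M=n$ and $b'=E_\theta[fS_h]$, which proves the last claim.

In general, Lemma~\ref{lem:score} and $N=n\ms/M$ give
\[
E_\theta[fS_h]=\frac nM\,b'+\sqrt N\,E_\theta[fT]+O(1),\qquad T\triangleq\sqrt N\ip h{\hat X-\hat Y}.
\]
The first term is at most $C\sqrt{nu}$. The second is bounded if $N$ is bounded, and zero if $\epsilon=0$. Otherwise, let $\tau=Q^{-1}(\epsilon)\ge0$. By Lemma~\ref{lem:gauss}(a) in the appendix,
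\[
E_\theta[fT]\le E_\theta(T-\tau)_++\tau\epsilon\le\varphi(\tau)-\tau Q(\tau)+\tau\epsilon+\frac C{\sqrt N}=\psi(\epsilon)+\frac C{\sqrt N}.
\]
\end{IEEEproof}

For the matching rule, split $x^n$ into a pilot of $n_0=\lceil\sqrt n\,\rceil$ letters, with type $\tilde x$, and the remaining letters, with type $\hat x'$. The pilot selects the direction of a threshold test. We then estimate the error in the size of that test and subtract it. Corrections of this kind are familiar from the bootstrap~\cite{Beran}.

\begin{lemma}
\label{lem:rule-lower}
There is a rule $f$, depending only on $(\tilde x,\hat x',\hat y)$, such that
\[
\epsilon-\frac Cn\le b_f\le\epsilon\ \text{ on }\Theta,\qquad E_\theta[fS_\theta]\ge\sqrt N\,\psi(\epsilon)-C\ \text{ on }K.
\]
\end{lemma}
\begin{IEEEproof}
The constant rule $f=\epsilon$ suffices whenever $\sqrt N\psi(\epsilon)$ is bounded. We may therefore assume that $\epsilon>0$ and that $N$ exceeds any fixed constant.

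\emph{Step 1: A preliminary rule.} Let $\sigma^2(p,\theta)$ be the variance of $h_p$ under $\theta$, so that $\sigma(\theta,\theta)=1$. Choose $\delta>0$ such that the $3\delta$-neighborhood of $K$ lies in $K'$, and such that $\sigma(p,\theta)\ge\frac12$ for $p,\theta\in K'$ with $\|p-\theta\|\le2\delta$. Take smooth $[0,1]$-valued cutoffs $\omega$ and $\omega_1$. The first equals $1$ on $K$ and vanishes outside the $\delta$-neighborhood of $K$. The second equals $1$ on the ball of radius $\delta$ and vanishes outside the ball of radius $2\delta$. Put $\Omega(p,\theta)=\omega(p)\omega_1(p-\theta)$.

With the smoothing variable $\eta\zeta$ defined in the appendix, and for a threshold $\tau\ge0$, let
\[
f_0=\omega(\tilde x)\,P\big(\sqrt N\ip{h_{\tilde x}}{\hat x'-\hat y}+\eta\zeta>\tau\big)+(1-\omega(\tilde x))\,Q(\tau),
\]
where the probability is over $\zeta$. The pilot is independent of $(\hat X',\hat Y)$. Given $\tilde X=p$, we may apply Lemma~\ref{lem:gauss} to the pairs $(h_p,\theta)$ with $(p,\theta)$ in the support of $\Omega$. The constants in Steps 2 and 3 do not depend on $\tau$.

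\emph{Step 2: Its size.} With $B$ as in Lemma~\ref{lem:gauss}, define
\[
\beta(p,\theta)=Q(\tau)+\Omega(p,\theta)\big(B(h_p,\theta)-Q(\tau)\big),\qquad\bar\beta(\theta)=E_\theta\,\beta(\tilde X,\theta).
\]
We have $E_\theta[f_0\mid\tilde X]=\beta(\tilde X,\theta)$ unless $\|\tilde X-\theta\|>\delta$. By Hoeffding's inequality, this event has probability at most $Ce^{-\sqrt n/C}$. Hence $|b_{f_0}-\bar\beta|\le C/n$ on $\Theta$.

By Lemma~\ref{lem:gauss}(b), the derivatives of $\beta$ up to order two are bounded on $\Theta\times\Theta$. The same holds for $\bar\beta$ on $\Theta$. Indeed, differentiating the multinomial law of $\tilde X$ along $e_a-e_b$ produces an average of differences of step $1/n_0$, multiplied by $n_0$. Differentiating twice produces second differences multiplied by $n_0(n_0-1)$. Taylor's theorem now gives $E_\theta\bar\beta(\hat X)=\bar\beta(\theta)+O(1/n)$, and so
\begin{equation}
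|b_{f_0}(\theta)-E_\theta\bar\beta(\hat X)|\le C_1/n\qquad(\theta\in\Theta).
\label{eq:plug}
\end{equation}

By Lemma~\ref{lem:gauss}(a), $\beta-Q(\tau)$ is within $CN^{-1/2}/(1+\tau)$ of $\Omega\cdot(Q(\tau/\sigma)-Q(\tau))$. As a function of $p$, the latter vanishes at $p=\theta$ and has second derivatives bounded by $C/(1+\tau)$. Since $E_\theta\tilde X=\theta$ and $E_\theta\|\tilde X-\theta\|^2\le N^{-1/2}$,
\begin{equation}
|\bar\beta(\theta)-Q(\tau)|\le\frac{C_2}{\sqrt N(1+\tau)}\qquad(\theta\in\Theta).
\label{eq:near}
\end{equation}

\emph{Step 3: Its saving.} Let $\theta\in K$ and write $S_\theta=n_0\ip{h_\theta}{\tilde X-\theta}+S'$. The first summand is centered and $\beta$ is Lipschitz. Its contribution to $E_\theta[f_0S_\theta]$ is therefore $O(1+n_0E_\theta\|\tilde X-\theta\|^2)=O(1)$. By Lemma~\ref{lem:gauss}(c), the contribution of $S'$ is $\sqrt N\,E_\theta\Phi(\tilde X)+O(1)$, where
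\[
\Phi(p)=\Omega(p,\theta)\,\mathrm{Cov}_\theta(h_\theta,h_p)\,\frac{\varphi(\tau/\sigma(p,\theta))}{\sigma(p,\theta)} .
\]
In both estimates the event $\|\tilde X-\theta\|>\delta$ contributes at most $Cne^{-\sqrt n/C}$. The function $\Phi$ has bounded second derivatives, and $\Phi(\theta)=\varphi(\tau)$. Therefore
\begin{equation}
E_\theta[f_0S_\theta]=\sqrt N\varphi(\tau)+O(1).
\label{eq:save}
\end{equation}

\emph{Step 4: Correction.} Let $\tau_0=Q^{-1}(\epsilon)$ and
\[
\alpha=\frac{1+C_1+C_2}{\sqrt N(1+\tau_0)},
\]
which we may assume is below $1/4$. If $\epsilon<2\alpha$, then $\sqrt N\psi(\epsilon)$ is bounded by~\eqref{eq:mills}, and the constant rule suffices.

Otherwise,~\eqref{eq:mills} gives $1+\tau_0\le\sqrt N$. Define $\tau$ by $(1-2\alpha)Q(\tau)=\epsilon-\alpha$. Then $\epsilon/2\le\epsilon-\alpha\le Q(\tau)\le\epsilon$, so $\tau_0\le\tau\le\tau_0+1$. Set
\[
f=(1-2\alpha)f_0+\kappa(\hat x),\qquad\kappa(p)=\alpha-\frac{C_1}n-(1-2\alpha)\big(\bar\beta(p)-Q(\tau)\big).
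\]
By~\eqref{eq:near} and the choice of $\alpha$, we have $0\le\kappa\le2\alpha$. Thus $f$ is a rule. By~\eqref{eq:plug}, its size lies in $[\epsilon-2C_1/n,\epsilon]$.

Since $\kappa$ is Lipschitz and $S_\theta$ is centered, $E_\theta[\kappa(\hat X)S_\theta]=O(1)$. Since $\psi'=Q^{-1}$, we have $\varphi(\tau)\ge\psi(\epsilon)-\alpha\tau$. As $\alpha(1+\tau)=O(N^{-1/2})$, the claim follows from~\eqref{eq:save}.
\end{IEEEproof}

\subsection{Lower Bounds for the Four Coding Strategies}

Our first main result is the following converse.

\begin{theorem}
\label{thm:converse}
Every $\epsilon$-code for any of the four strategies satisfies
\begin{equation}
L(\theta)\ge(1-\epsilon)nH(\theta)-\sqrt{N_\St V(\theta)}\,\psi(\epsilon)-C\qquad\text{for every }\theta\in K.
\label{eq:pointwise}
\end{equation}
For \LL, \LLE{} and \LLED, it also satisfies
\begin{equation}
\int_K\big(\Lambda_\St(\theta)-L(\theta)\big)_+\,d\theta\le C .
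\label{eq:integrated}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\ell$ be the codeword length, and let $f$ be the conditional error probability given $(X^n,Y^m)$. Let $-\log q(x^n|y^m)$ be the length of the shortest codeword that is decoded as $x^n$ when the side information is $y^m$, with $q=0$ if there is none. Kraft's inequality gives $\sum_{x^n}q(x^n|y^m)\le1$. In \LL{} and \LLE, $q$ does not depend on $y^m$.

When decoding succeeds, $\ell\ge-\log q$. Hence, for every $r\ge0$,
\begin{equation}
L(\theta)\ge E_\theta[(1-f)(\imath_\theta+r)]-\Delta_r(\theta),\qquad\Delta_r(\theta)\triangleq E_\theta(\imath_\theta+r+\log q)_+ .
\label{eq:oneshot}
\end{equation}
Suppose that $\St\ne\LLD$, and let $u=\epsilon-b_f(\theta)\ge0$. By~\eqref{eq:basic} and Lemma~\ref{lem:rule-upper},
\begin{align}
E_\theta[(1-f)(\imath_\theta+r)]&\ge(1-\epsilon)(nH+r)-\sqrt{N_\St V}\psi(\epsilon)+nHu-C\sqrt{nu}-C\nonumber\\
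&\ge(1-\epsilon)(nH+r)-\sqrt{N_\St V}\psi(\epsilon)-C.
\label{eq:rulebound}
\end{align}
Lemma~\ref{lem:lengths}(a) in the appendix shows that $\Delta_0\le\log e$ and $\int_K\Delta_{r_\St}\,d\theta\le C$. Taking $r=0$ and $r=r_\St$ proves both claims.

In \LLD{} the error event depends on $Y^m$, but $\ell$ does not. We therefore use the rule
\[
f'(x^n)=E\Big[\Big(1-\frac{\ell}{nH(\hat x)}\Big)_+\,\Big|\,X^n=x^n\Big],
\]
with $f'=0$ if $H(\hat x)=0$. For $\theta\in K'$, we have $H(\hat X)\ge H(\theta)/2$ with probability $1-O(1/n)$, and $nH(\hat X)\le\imath_\theta$ always. Treating decoding errors separately gives
\[
b_{f'}(\theta)\le\epsilon+\frac Cn+\frac{2\Delta_0(\theta)}{nH(\theta)}\le\epsilon+\frac Cn .
\]
Also, $E_\theta[\imath_\theta-nH(\hat X)]=nE_\theta D(\hat X\|\theta)\le d\log e$, by the $\chi^2$ bound on relative entropy. Hence
\[
L(\theta)\ge E_\theta[(1-f')nH(\hat X)]\ge E_\theta[(1-f')\imath_\theta]-C.
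\]
The rule $f'$ does not depend on $y^m$. So~\eqref{eq:rulebound} applies to it with $N_\St=0$, $r=0$, and $\min\{1,\epsilon+C/n\}$ in place of $\epsilon$. This proves~\eqref{eq:pointwise}.
\end{IEEEproof}

The logarithmic term can be avoided on a small set of sources, as in Rissanen's converse~\cite{Rissanen}. This is why~\eqref{eq:integrated} is an integral. The bound~\eqref{eq:pointwise} on the square-root term has no exceptional sources in $K$.

\subsection{Optimal Codes for \LL, \LLE{} and \LLED}

\begin{theorem}
\label{thm:achieve}
For each of \LL, \LLE{} and \LLED, there is a deterministic $\epsilon$-code with
\[
L(\theta)\le\Lambda_\St(\theta)+C\qquad\text{for every }\theta\in K.
\]
\end{theorem}
\begin{IEEEproof}
Take $f=\epsilon$ for \LL, and the rule of Lemma~\ref{lem:rule-lower} otherwise. For each $y^m$ and each class $\mc T$ of strings with given $(\tilde x,\hat x')$, discard the first $\lfloor f|\mc T|\rfloor$ strings of $\mc T$. Let $f^\circ$ be the indicator of discarding. Strings in a class are equiprobable, so
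\[
0\le b_f(\theta)-b_{f^\circ}(\theta)\le(n+1)^{2k}\max_a\theta_a^n,
\]
and the right side is $O(1/n)$ on $K$. Since $\imath_\theta+r_\St$ is $O(n)$ and constant on each class, replacing $f$ by $f^\circ$ changes~\eqref{eq:basic} by $O(1)$.

Send the bit $0$ for a discarded string. For any other string, send the bit $1$ followed by its Shannon codeword under the distribution $q$ of Lemma~\ref{lem:lengths}(b). The error probability is at most $b_{f^\circ}\le\epsilon$ on $\Theta$. On $K$,
\[
L(\theta)\le E_\theta[(1-f^\circ)(\imath_\theta+r_\St)]+C.
\]
The claim follows from~\eqref{eq:basic} and the properties of $f$.
\end{IEEEproof}

The \LLE{} code uses the same decoder as the \LL{} code. Its entire saving comes from the choice of strings to discard.

\section{Side Information Gain}
\label{sec:gain}

Fix a bounded probability density $w$ on $K$, for example Jeffreys' prior conditioned on $K$. Constants in this section may also depend on $w$. Let $\bar L_\St$ be the infimum of $\int L(\theta)w(\theta)\,d\theta$ over $\epsilon$-codes for the strategy $\St$, and let $\bar v=\int\sqrt{V(\theta)}\,w(\theta)\,d\theta$.

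\begin{theorem}
\label{thm:gain}
Uniformly in $n,m,t$ and $\epsilon\le1/2$,
\begin{align}
\bar L_{\LL}-\bar L_{\LLE}&=\bar v\sqrt N\,\psi(\epsilon)+O(1),\label{eq:gE}\\
\bar L_{\LL}-\bar L_{\LLED}&=\bar v\sqrt N\,\psi(\epsilon)+(1-\epsilon)\tfrac d2\log N+O(1),\label{eq:gED}\\
0\le\bar L_{\LL}-\bar L_{\LLD}&\le\tfrac d2\log n+O(1).\label{eq:gD}
\end{align}
Along any sequence with $N\to\infty$, the following are equivalent:
\begin{enumerate}
\item the saving~\eqref{eq:gE} is $O(1)$;
\item the saving~\eqref{eq:gED} is $\frac d2\log N+O(1)$;
\item $\epsilon=O(1/\sqrt{N\log N})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorems~\ref{thm:converse} and~\ref{thm:achieve} give $\bar L_\St=\int\Lambda_\St w\,d\theta+O(1)$ for $\St\ne\LLD$. Together with $n/(1+n/\ms)=N$, this proves~\eqref{eq:gE} and~\eqref{eq:gED}. The bound~\eqref{eq:gD} follows from~\eqref{eq:pointwise}.

Since $\psi(\epsilon)\ge\epsilon/C$, we have $\epsilon\log N=o(\sqrt N\psi(\epsilon))$. Each of the first two statements is therefore equivalent to $\psi(\epsilon)=O(N^{-1/2})$. This is the third statement, because $\psi(\epsilon)$ is of order $\epsilon\sqrt{\log(1/\epsilon)}$.
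\end{IEEEproof}

Theorem~\ref{thm:gain} gives the exact range of $\epsilon$ in which the two conclusions quoted in Section~\ref{sec:intro} hold up to a constant. Outside this range the order of the gain can change. Define the gain as the ratio $\bar L_{\LL}/\bar L_\St$, in analogy with~\cite{BF19}, and suppose that $\epsilon>0$ is fixed and $m,t\ge n$. The gain is then $1+\Theta(n^{-1/2})$ for \LLE{} and \LLED, but only $1+O(\log n/n)$ for \LLD. If only one end can store the side information, the encoder is the better choice for large $n$.

As an illustration, take a binary source with bias $0.11$, with $n=m=2^{18}$, $t=\infty$ and $\epsilon=0.1$. Then $\sqrt{NV}\psi(\epsilon)\approx60$ bits, while $\frac d2\log N=8.5$ bits. These figures omit the bounded remainder. On large alphabets, much longer strings are needed before the square-root term dominates.

Next, we ask how much side information is needed to match a code that knows the source. Let $L^*(\theta)$ be the least expected length of a prefix code that has error probability at most $\epsilon$ under $\mu_\theta^n$ alone.

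\begin{theorem}
\label{thm:memory}
The redundancy $\bar L_{\LLED}-\int L^*w\,d\theta$ equals
\[
\bar v\,(\sqrt n-\sqrt N)\,\psi(\epsilon)+(1-\epsilon)\frac d2\log\Big(1+\frac n{\ms}\Big)+O(1).
\]
It stays bounded along a sequence if and only if $n+n^{3/2}\psi(\epsilon)=O(\ms)$.
\end{theorem}
\begin{IEEEproof}
We need a uniform version of the known-source expansion of~\cite{KPV}. By~\eqref{eq:oneshot} with $r=0$, and by Shannon coding, $L^*(\theta)$ is within a constant of
\[
\min_{b_f(\theta)\le\epsilon}E_\theta[(1-f)\imath_\theta]=\int_0^{1-\epsilon}F^{-1}(u)\,du,
\]
where $F$ is the distribution function of $\imath_\theta$. The $L^1$ distance between two quantile functions equals that between their distribution functions. By~\eqref{eq:bikelis} in the appendix, replacing $F$ by the Gaussian law with the same mean and variance therefore costs $O(1)$. Hence $L^*=(1-\epsilon)nH-\sqrt{nV}\psi(\epsilon)+O(1)$, which gives the formula.

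Both main terms are nonnegative, and $\sqrt n-\sqrt N$ is within a factor of two of $n^{3/2}/(n+\ms)$. This gives the last claim.
\end{IEEEproof}

For fixed $\epsilon>0$, both $m$ and $t$ must thus be at least of order $n^{3/2}$. Order $n$ suffices for strictly lossless codes.

\section{Impact of Model Mismatch}
\label{sec:mismatch}

The error guarantee of our codes relies on the correlation model. Call an $\epsilon$-code \emph{$\rho$-robust} if its error probability is also at most $\epsilon$ under $\mu^n_{\theta'}\times W_\theta$, for all $\theta\in K$ and $\theta'\in\Theta$ with
\[
\sum_a\frac{(\theta'_a-\theta_a)^2}{\theta_a}\le\rho^2.
\]

\begin{theorem}
\label{thm:mismatch}
Fix $\epsilon\in(0,1/2]$. For every $\rho\ge0$ and $\theta\in K$, the infimum of $L(\theta)$ over $\rho$-robust codes, in either \LLE{} or \LLED, is
\[
(1-\epsilon)nH-\sqrt N\,\psi(\epsilon)\big(\sqrt V-n\rho H\big)_++O\big(N^{1/4}+\log n\big),
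\]
where the constant may also depend on $\epsilon$.
\end{theorem}
\begin{IEEEproof}
We may assume that $n$ is large. Let $\lambda=\min\{1,n\rho H/\sqrt V\}$ and $G_0=\sqrt{NV}\psi(\epsilon)$. The claimed saving is $(1-\lambda)G_0$.

For the lower bound, let $f$ be the conditional error probability, $G=\sqrt VE_\theta[fS_\theta]$, and $U=nH(\epsilon-b_f(\theta))\ge0$. By~\eqref{eq:basic} and~\eqref{eq:oneshot},
\[
L(\theta)\ge(1-\epsilon)nH-(G-U)-C.
\]
We may assume that $G>U$. Lemma~\ref{lem:rule-upper} then gives $G\le G_0+C\sqrt G+C$, and hence $G\le G_0+O(N^{1/4})$. Now apply~\eqref{eq:taylor} to $X^n$ alone, with $h=h_\theta$ and $s=\lambda\sqrt V/(nH)\le\rho$. Robustness gives
\[
\epsilon\ge b_f(\theta)+sG/\sqrt V-Cns^2,
\]
so $U\ge\lambda G-C$. Thus $G-U\le(1-\lambda)G_0+O(N^{1/4})$.

For the upper bound with $\lambda=1$, use the \LL{} code of Theorem~\ref{thm:achieve}, which is robust for every $\rho$. If $\lambda<1$, then $\rho=O(1/n)$. Use the \LLE{} code of Theorem~\ref{thm:achieve} at level
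\[
\epsilon'=\epsilon-\rho\sqrt N\psi(\epsilon)-C_3/n.
\]
Its rule $f^\circ$ has size at most $\epsilon'$ on $\Theta$ and at least $\epsilon'-C/n$ on $K$. By Lemma~\ref{lem:rule-upper}, $E[f^\circ S_h]\le\sqrt N\psi(\epsilon)+C$ at every point of $K$ and in every unit direction. By~\eqref{eq:taylor}, the error probability under mismatch is at most
\[
\epsilon'+\rho\big(\sqrt N\psi(\epsilon)+C\big)+Cn\rho^2,
\]
which is at most $\epsilon$ if $C_3$ is large enough. Finally, $\epsilon-\epsilon'=O(n^{-1/2})$, so $\sqrt N\psi(\epsilon')=\sqrt N\psi(\epsilon)-O(1)$. Substituting $\epsilon'$ into~\eqref{eq:Lambda} completes the proof.
\end{IEEEproof}

The square-root term thus falls linearly in the tolerated mismatch and vanishes at $\rho=\sqrt V/(nH)$. In particular, it is lost if the error guarantee must hold separately for every pair $(\theta,\theta^{(2)})\in\Theta\times\Theta$.

\section{Conclusion}
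\label{sec:conclusion}

We studied the correlation model of Beirami and Fekri for memoryless sources on a fixed alphabet, under an error guarantee for each source. On compact sets of nonuniform sources with full support, we found the optimal average length with encoder-only and with two-sided side information up to a constant. The strictly lossless savings remain correct up to a constant exactly when $\epsilon=O(1/\sqrt{N\log N})$. Beyond this range, encoder side information has unbounded value, and for fixed $\epsilon>0$ its value is of order $\sqrt N$. We have not determined the logarithmic term for \LLD, and our proofs do not cover Markov sources or growing alphabets.

\appendix

We use two published inequalities. The Krichevsky--Trofimov mixture $q_{\rm KT}$~\cite{KT} satisfies
\begin{equation}
\max_\theta\mu_\theta^j(x^j)\le Cj^{d/2}q_{\rm KT}(x^j)\qquad\text{for all }j\ge1\text{ and }x^j .
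\label{eq:KT}
\end{equation}
The nonuniform Berry--Esseen bound of Bikelis~\cite{Bikelis} (see also~\cite{ChenShao}) states that independent centered variables $U_j$ with total variance $\varsigma^2>0$ satisfy
\begin{equation}
\Big|P\Big(\sum_jU_j>u\Big)-Q(u/\varsigma)\Big|\le C\,\frac{\sum_jE|U_j|^3}{(\varsigma+|u|)^3}\qquad(u\in\mathbb R),
\label{eq:bikelis}
\end{equation}
with an absolute constant. The integral of the right side over $u$ is $C\sum_jE|U_j|^3/\varsigma^2$.

\begin{lemma}
\label{lem:lengths}
Let $\St\ne\LLD$. Call $q(x^n|y^m)\ge0$ admissible if it sums to at most $1$ over $x^n$ and, unless $\St=\LLED$, does not depend on $y^m$.
\begin{enumerate}
\item[(a)] Every admissible $q$ satisfies $\Delta_0\le\log e$ on $\Theta^\circ$ and $\int_K\Delta_{r_\St}\,d\theta\le C$, with $\Delta_r$ as in~\eqref{eq:oneshot}.
\item[(b)] Some positive admissible $q$ satisfies $E_\theta(-\log q-\imath_\theta-r_\St)_+\le C$ on $K$.
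\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) For $A,D\ge0$ we have $(\ln A)_+\le Ae^{-D}+D$. Take $A=2^rq/\mu_\theta^n$. The choice $D=0$ gives $\Delta_r\le2^r\log e$. This proves the first claim, and also the second for \LLED{} with $\ms\ge n$.

Now take $D=n\|\hat X-\theta\|^2$, whose mean is at most $1$. We have
\[
\int_KE_\theta[Ae^{-D}]\,d\theta=2^r\sum_{x^n,y^m}q(x^n|y^m)\int_KW_\theta(y^m)e^{-n\|\hat x-\theta\|^2}d\theta .
\]
If $q$ does not depend on $y^m$, this is at most $C2^rn^{-d/2}$. In general, it is at most $C2^rn^{-d/2}\sum_{y^m}\max_\theta W_\theta(y^m)$. By Lemma~\ref{lem:weights}, $Y^m$ is the output of a fixed channel whose input is $\min\{m,t\}$ letters from $\theta$. By~\eqref{eq:KT}, the last sum is therefore at most $C(\ms)^{d/2}$. This covers the remaining cases.

(b) For \LL{} and \LLE, take $q=q_{\rm KT}$. For \LLED, mix the distributions $\mu^n_\vartheta$ with a density on $\Theta$ proportional to $e^{-\ms\|\vartheta-\hat y\|^2}$. Restrict the mixture to the ball of radius $\delta/\sqrt{n+\ms}$ around $\theta$, for a small fixed $\delta$. On this ball, the density is at least $C^{-1}(\ms)^{d/2}e^{-2\ms\|\hat y-\theta\|^2}$, and Taylor's theorem gives $\ln(\mu^n_\theta/\mu^n_\vartheta)\le C(1+\sqrt n\|\hat x-\theta\|)$. Hence
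\[
-\log q\le\imath_\theta+\tfrac d2\log(1+n/\ms)+C\big(1+\sqrt n\|\hat X-\theta\|+\ms\|\hat Y-\theta\|^2\big).
\]
The last term has bounded mean by Lemma~\ref{lem:weights}.
\end{IEEEproof}

Let $\eta=N^{-1/4}$, and let $\zeta$ be an independent variable with density proportional to $(\sin(u/6)/u)^6$. It is symmetric and has a finite fourth moment. Its characteristic function $\chi_\zeta$ vanishes outside $[-1,1]$.

Let $n'$ be either $n$ or $n-\lceil\sqrt n\,\rceil$, and let $\hat X'$ be the type of the last $n'$ letters of $X^n$. For $g\in\mathbb R^k$ and $\tau\ge0$, put
\[
T=\sqrt N\ip g{\hat X'-\hat Y},\qquad B(g,\theta)=P_\theta(T+\eta\zeta>\tau).
\]
Write $\bar g=\ip g\theta$ and $\sigma^2=\sum_a\theta_a(g_a-\bar g)^2$.

\begin{lemma}
\label{lem:gauss}
Let $\mc A\subset\mathbb R^k\times K'$ be a compact set on which $\sigma>0$. There are $C$ and $N_0$, depending only on $k$ and $\mc A$, such that the following hold for $N\ge N_0$, $\tau\ge0$ and $(g,\theta)\in\mc A$.
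\begin{enumerate}
\item[(a)] With $\mc N$ a standard Gaussian variable,
\[
|B-Q(\tau/\sigma)|\le\frac{C}{\sqrt N(1+\tau)},\qquad E_\theta(T-\tau)_+\le E(\sigma\mc N-\tau)_++\frac C{\sqrt N}.
\]
\item[(b)] The first and second derivatives of $B$ in $(g,\theta)$ are bounded by $C$.
\item[(c)] With $S'=n'\ip{h_\theta}{\hat X'}$,
\[
\Big|E_\theta\big[S'\,\mathbf 1\{T+\eta\zeta>\tau\}\big]-\sqrt N\,\mathrm{Cov}_\theta(h_\theta,g)\,\frac{\varphi(\tau/\sigma)}\sigma\Big|\le C .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given the labels $J$ of Lemma~\ref{lem:weights},
\[
T=\gamma+\sum_jc_j\big(g(\xi_j)-\bar g\big),\qquad\gamma=\sqrt Nw_0\ip g{\theta-\nu},
\]
where the $\xi_j$ are i.i.d.\ from $\theta$. The coefficients $c_j$ consist of $n'$ copies of $\sqrt N/n'$ and the numbers $-\sqrt Nw_j$, $j\ge1$. Put
\[
\Sigma_r=\sum_j|c_j|^r,\qquad\Xi=\sqrt Nw_0+|\Sigma_2-1|+\Sigma_3.
\]
By~\eqref{eq:N} and~\eqref{eq:moments}, $E\Sigma_r\le C_rN^{1-r/2}$ and $E\,\Xi\le CN^{-1/2}$.

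Let $\mc G$ be the event that $\max_j|c_j|\le N^{-1/3}$ and $\sqrt Nw_0\le1$. Markov's inequality with $r=24$ gives $P(\mc G^c)\le CN^{-3}$. On $\mc G$, the Cauchy--Schwarz inequality gives $\sum_{j\ge1}w_j^2\ge(1-w_0)^2/\min\{m,t\}$, and so $\Sigma_2\ge1/12$.

(a) On $\mc G$, apply~\eqref{eq:bikelis} with $\eta\zeta$ as an extra summand. The total variance $\varsigma^2=\sigma^2\Sigma_2+\eta^2E\zeta^2$ is bounded below, and $|\gamma|\le C$. The conditional probability of $T+\eta\zeta>\tau$ is thus within $C(\Sigma_3+\eta^3)/(1+\tau)$ of $Q((\tau-\gamma)/\varsigma)$.

The partial derivatives of the last expression in $\gamma$ and $\varsigma$ have modulus at most $C/(\varsigma+|\tau-\gamma|)\le C/(1+\tau)$. It is therefore within $C(\Xi+\eta^2)/(1+\tau)$ of $Q(\tau/\sigma)$. Off $\mc G$, both the conditional probability and $Q(\tau/\sigma)$ are at most $C\sqrt N/(1+\tau)$, because $|T|\le C\sqrt N$. Averaging over $J$ gives the first bound.

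The integrated form of~\eqref{eq:bikelis} gives $E_\theta[(T-\tau)_+\mid J]\le E(\sigma\mc N-\tau)_++C\,\Xi$ on $\mc G$. Off $\mc G$, the left side is at most $C\sqrt N$. This gives the second bound.

(b) The characteristic function of $T$ is $\chi=E\chi_J$, where
\[
\chi_J(s)=e^{is\gamma}\prod_j\Big(1+\sum_a\theta_a\big(e^{isc_j(g_a-\bar g)}-1\big)\Big).
\]
This is an entire function of $(g,\theta)$ on the complex hyperplane $\sum_a\theta_a=1$. Fix a bounded complex neighborhood of $\mc A$ on which $\operatorname{Re}\sigma^2\ge1/C$. On $\mc G$ and for real $|s|\le N^{1/4}$, we have $|sc_j|\le N^{-1/12}$. Expanding the logarithm of each factor gives, on this neighborhood,
\begin{equation}
\chi_J(s)=\exp\big(is\gamma-\tfrac12s^2\sigma^2\Sigma_2+O(|s|^3\Sigma_3)\big).
\label{eq:chi}
\end{equation}
Since $|s|^3\Sigma_3\le N^{-1/12}s^2\Sigma_2$, the exponent has real part at most $C-s^2/C$. Thus $|\chi_J|\le Ce^{-s^2/C}$, and $|\chi_J-1|\le C|s|(1+\Sigma_2)$ for $|s|\le1$.

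Let $\partial$ be a derivative of order one or two in $(g,\theta)$. Cauchy's estimates give, on $\mc A$ and $\mc G$,
\[
|\partial\chi_J(s)|\le C|s|(1+\Sigma_2)e^{-s^2/C}.
\]
Off $\mc G$, we differentiate the product directly. For real arguments its factors have modulus at most $1$, and $\Sigma_1\le2\sqrt N$. Hence $|\partial\chi_J(s)|\le C(|s|\sqrt N+s^2N)$.

Fourier inversion gives
\[
B=P(\eta\zeta>\tau)+\frac1{2\pi}\int_{|s|\le N^{1/4}}e^{-is\tau}\,\frac{\chi(s)-1}{is}\,\chi_\zeta(\eta s)\,ds .
\]
Therefore $|\partial B|\le CE(1+\Sigma_2)+CN^{3/2}P(\mc G^c)\le C$.

(c) Since $E_\theta S'=0$, inversion gives
\begin{equation}
E_\theta\big[S'\,\mathbf 1\{T+\eta\zeta>\tau\}\big]=\frac1{2\pi}\int_{|s|\le N^{1/4}}e^{-is\tau}\,\frac{E_\theta[S'e^{isT}]}{is}\,\chi_\zeta(\eta s)\,ds .
\label{eq:inv}
\end{equation}
Let $c=\sqrt N/n'$. Then $|sc|\le2N^{-1/4}$ and $n'c^2\le2$. By independence,
\[
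E_\theta[S'e^{isT}]=n'\,\frac{E_\theta[h_\theta(\xi)e^{isc(g(\xi)-\bar g)}]}{E_\theta[e^{isc(g(\xi)-\bar g)}]}\,\chi(s)=\big(is\sqrt N\,\mathrm{Cov}_\theta(h_\theta,g)+O(s^2)\big)\chi(s).
\]
By~\eqref{eq:chi} and the bounds on $E\,\Xi$ and $P(\mc G^c)$,
\[
|\chi(s)-e^{-\sigma^2s^2/2}|\le CN^{-1/2}e^{-s^2/C}+CN^{-3}\qquad(|s|\le N^{1/4}).
\]
Also, $|\chi_\zeta(\eta s)-1|\le CN^{-1/2}s^2$ for all real $s$. Substituting these estimates into~\eqref{eq:inv}, and using $\frac1{2\pi}\int e^{-is\tau-\sigma^2s^2/2}\,ds=\varphi(\tau/\sigma)/\sigma$, proves the claim.
\end{IEEEproof}

\end{document}
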